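\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}

\title{Exact decomposable submodular minimization in near-linear time\\ on most of the regularization path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many submodular functions in machine learning and vision are sums of simple functions. They can be minimized by sweeps of projections onto the base polytopes of the summands. For summands of unrestricted support on $n$ elements, the best published guarantees require about $n$ sweeps, yet in experiments the discrete solution appears far earlier. We prove that, for every decomposable function, the exact minimizer of $F(S)+\mu|S|$ can be found at the cost of $O(\log^{5/2}n)$ sweeps, on average over $\mu$. The average is over any interval whose length is comparable to the interaction strength of one element. The main tool is a damped reflection method that approximates \emph{every coordinate} of the proximal solution within $\delta$ in $\tilde O(1/\delta)$ iterations, so that elements can be eliminated safely and early. We also obtain a bound of $\tilde O(\sqrt n)$ sweeps under independent Gaussian noise. For submodular functions without a decomposition, $\tilde O(n^{4/3})$ evaluations suffice for most $\mu$.
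\end{abstract}

\section{Introduction}

A function $F$ on the subsets of an $n$-element set $V$ is \emph{submodular} if $F(A)+F(B)\ge F(A\cup B)+F(A\cap B)$ for all $A,B\subseteq V$. Graph cuts, coverage functions and concave functions of cardinality are examples. In segmentation, clustering and subset selection, one usually minimizes a sum of such functions together with a bias that controls the size of the solution:
\begin{equation}\label{eq:intro}
\min_{S\subseteq V}\ F(S)+\mu|S|,\qquad F=\sum\nolimits_{j=1}^r F_j .
\end{equation}
The solutions for $\mu\in\R$ form the \emph{regularization path}. They are the level sets of one vector $x^*$, which solves a strongly convex \emph{proximal problem}.

Jegelka, Bach and Sra \cite{JBS} wrote the dual of the proximal problem as a best approximation problem and solved it by projections and reflections. One iteration, which we call a \emph{sweep}, projects once onto the base polytope of each $F_j$. Between 10 and 21 sweeps sufficed on their graph cut instances, which have over $270{,}000$ variables. They also observed that the discrete duality gap closes well before the proximal one.

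Subsequent guarantees are far from these numbers. Alternating projections converge linearly, with an iteration count that is quadratic in $n$ in the worst case \cite{NJJ,ENV,LM}. Accelerated coordinate descent needs $\tilde O(n)$ sweeps \cite{EN,ENV}, where $\tilde O$ hides logarithmic factors. Cutting plane methods need $\tilde O(n)$ subgradients of each summand of full support \cite{LSW,DJLPY}. When all supports have constant size and the values are polynomially bounded integers, a reduction to maximum flow \cite{AKMSV} gives almost-linear time through \cite{CKLPPS}. That reduction pays a polynomial in the largest support size.

We show that the expensive instances of \eqref{eq:intro} are rare along \emph{every} regularization path. An element $u$ can be labeled after about $1/|x^*_u-\mu|$ iterations, however hard the rest of the problem is. It can then be removed. The integral of $1/|x_u^*-\mu|$ over $\mu$ diverges only logarithmically, so on average each element takes part in polylogarithmically many iterations.

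Removing elements that are known to be in or out of the solution is not new. Zhang et al.\ \cite{ZHMLZ} do so using Euclidean duality gaps, and Kumar, Bach and Pock \cite{KBP} restrict the proximal problem to values near the threshold. The obstacle to a near-linear bound is that Euclidean estimates certify a single coordinate to accuracy $\delta$ only after about $\sqrt n/\delta$ iterations. We use submodularity to replace $\sqrt n$ by a power of $\log n$.

To summarize our contributions, scale $F$ so that the marginal values of each element vary by less than $1$, in total over the summands. Let $\sigma\in(0,1]$.

(1) A damped reflection method finds $x$ with $\|x-x^*\|_\infty\le\delta$ in $\tilde O(1/\delta)$ sweeps (Theorem~\ref{thm:reflect}).

(2) Combined with elimination, it solves \eqref{eq:intro} exactly for every $\mu$. Its average cost over any interval of length $\sigma$ is that of $O(\sigma^{-1}\log^{5/2}n)$ sweeps (Theorem~\ref{thm:main}). This is our main result. It places no restriction on the number, the supports or the type of the summands.

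(3) In Section~\ref{sec:time} we derive a smoothed bound, a deterministic worst-case version, and a subquadratic bound for general submodular functions. We also show that the methods of \cite{JBS} can need $\Omega(\sqrt n)$ sweeps throughout a unit interval of thresholds.

We do not improve the worst-case bound when $F$ and $\mu$ are both prescribed by an adversary.

\section{Background from submodular analysis}

The facts in this section can be found in \cite{Bach}. All set functions vanish at $\emptyset$, and $y(S)=\sum_{u\in S}y_u$. We assume $n\ge2$ and count real arithmetic operations.

\paragraph{Base polytope and Lov\'asz extension.}
The base polytope of $F$ is
\[
B(F)=\{y\in\R^V : y(S)\le F(S)\ \text{for all } S\subseteq V,\ y(V)=F(V)\}.
\]
The Lov\'asz extension is $f(p)=\max_{y\in B(F)}p^\top y$. The greedy algorithm finds a maximizer from $n$ marginal values. Integrating over level sets gives
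\begin{equation}\label{eq:lattice}
f(p\wedge q)+f(p\vee q)\le f(p)+f(q),\qquad f(p+t\mathbf 1)=f(p)+tF(V).
\end{equation}
For $y\in B(F)$, the coordinate $y_u$ lies between $F(V)-F(V\setminus\{u\})$ and $F(\{u\})$. We call the length of this interval the \emph{width} of $F$ at $u$.

\paragraph{Proximal problem.}
For positive weights $w\in\R^V$, let $x^*$ be the minimizer of
\begin{equation}\label{eq:prox}
f(x)+\tfrac12\sum\nolimits_u w_ux_u^2 .
\end{equation}
Then $\{x^*>\mu\}$ and $\{x^*\ge\mu\}$ are the smallest and the largest solutions of
\begin{equation}\label{eq:P}
\min_{S\subseteq V}\ F(S)+\mu\,w(S).
\end{equation}
Problem \eqref{eq:intro} is the case $w=\mathbf 1$.

\paragraph{Minors.}
For disjoint $I,U\subseteq V$, the \emph{minor} on $(I,U)$ is the function $S\mapsto F(I\cup S)-F(I)$ on the subsets of $U$. It is submodular, and its widths are at most those of $F$. A minor of a sum is the sum of the corresponding minors.

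\section{Decomposition into simple functions}\label{sec:dec}

Let $F(S)=\sum_j F_j(S\cap V_j)$, where $F_j$ is submodular on $V_j$ and the sets $V_j$ cover $V$. For $u\in V_j$, fix a number $\omega_{ju}>0$ that is at least the width of $F_j$ at $u$. Set
\[
w_u=\sum_{j:\,u\in V_j}\omega_{ju},\qquad L=\max\Big\{1,\ \log\frac{w(V)}{\min_u w_u}\Big\}\ \ge\ \log n .
\]
We study \eqref{eq:P} with these weights. Any $w_u$ can be increased by adding the zero function as a further summand. Under the scaling of the introduction we may therefore take $w=\mathbf 1$, and then $L=O(\log n)$.

We use the following cost model. Projecting onto the base polytope of a $k$-element minor of $F_j$, in the norm $(\sum_u y_u^2/\omega_{ju})^{1/2}$, takes time at most $\tau_jk$, where $\tau_j\ge1$. The same proportionality is assumed for minimization in \cite[Appendix B]{JBS}. Put
\[
c_u=\sum_{j:\,u\in V_j}\tau_j,\qquad T=\sum\nolimits_u c_u=\sum\nolimits_j\tau_j|V_j| .
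\]
A sweep costs $T$, and a sweep on a minor with ground set $U$ costs $c(U)$. The base polytope of a one-element minor is a marginal value. Hence we can evaluate $F$, or run the greedy algorithm on all summands in a fixed order, in time $O(T)$. In the following examples, $T$ is nearly linear in the input size.

\smallskip\noindent\textbf{Graph cuts.} A directed arc of capacity $a$ has width $a$ at both ends, and its projection has a closed form. With one summand per arc, $w_u$ is the weighted degree. Unary terms have width zero and only translate the polytopes. Whole paths may also serve as summands, with $\tau_j=O(1)$ \cite{KPR}.

\smallskip\noindent\textbf{Concave functions.} A concave function of $|S\cap V_j|$ has the same width at all its elements, and its minors are of the same type. Sorting and isotonic regression give $\tau_j=O(\log n)$.

\smallskip\noindent\textbf{Small support.} Any submodular function on a constant number of elements has $\tau_j=O(1)$.

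\subsection{Dual decomposition in a weighted norm}

Consider families $y=(y_1,\dots,y_r)$ with $y_j\in\R^{V_j}$, and the Euclidean norm $\|y\|^2=\sum_{j,u}y_{ju}^2/\omega_{ju}$. Define
\[
\Bc=\prod\nolimits_j B(F_j),\qquad x(y)_u=-\frac1{w_u}\sum\nolimits_j y_{ju},\qquad \Ac=\{y: x(y)=0\}.
\]
The dual of \eqref{eq:prox} asks for a point of $\Bc$ closest to the subspace $\Ac$. When all $V_j=V$ and all $\omega_{ju}$ are equal, this is the formulation of \cite{JBS}. Weighted norms were used for this problem in \cite{LM}.

Write $y=y^\parallel+y^\perp$ with $y^\parallel\in\Ac$ and $y^\perp\in\Ac^\perp$. Then
\begin{equation}\label{eq:perp}
y^\perp_{ju}=-\omega_{ju}\,x(y)_u,\qquad \|y^\perp\|^2=\sum\nolimits_u w_u\,x(y)_u^2 .
\end{equation}
By the choice of the weights, any $y,y'\in\Bc$ satisfy
\begin{equation}\label{eq:width}
|y_{ju}-y'_{ju}|\le\omega_{ju},\qquad \|x(y)-x(y')\|_\infty\le1,\qquad \|y-y'\|^2\le w(V).
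\end{equation}
The optimality conditions of \eqref{eq:prox} provide $y^*\in\Bc$ such that $x(y^*)=x^*$ and each $y_j^*$ maximizes $y_j\mapsto\sum_u x^*_uy_{ju}$ over $B(F_j)$.

\subsection{A coordinate-wise error bound}

Monotonicity of the subdifferential gives $(y-y')^\top(p-p')\ge0$ for any convex function. For a Lov\'asz extension, the difference $p-p'$ may be replaced by its exponential. This is an instance of the complete accretivity of B\'enilan and Crandall \cite{BC}.

\begin{lemma}\label{lem:compare}
Let $G$ be submodular. Let $y$ and $y'$ maximize the linear functions given by $p$ and $p'$, respectively, over $B(G)$. Then for every $\lambda>0$,
\[
\sum\nolimits_u (y_u-y'_u)\,e^{\lambda(p_u-p'_u)}\ \ge\ 0 .
\]
\end{lemma}

It follows that if all summands nearly agree on a primal vector, then that vector is close to $x^*$ in every coordinate. Both lemmas are proved in Appendix~\ref{app:bounds}.

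\begin{lemma}\label{lem:infty}
Let $y\in\Bc$, $x=x(y)$ and $0<\varepsilon\le1/L$. Suppose that each $y_j$ maximizes $p_j^\top y_j$ over $B(F_j)$ for some vector $p_j$ with $|p_{ju}-x_u|\le\varepsilon$ for all $u\in V_j$. Then
\[
\|x-x^*\|_\infty\le4\sqrt{\varepsilon L}.
\]
\end{lemma}

The hypothesis is a form of the $\varepsilon$-complementary slackness used in auction algorithms \cite{Bert}. The closest statements that we know concern graphs, where a locally balanced orientation approximates the maximum density \cite{SW} and the local densities \cite{CHR}. The square root is what we need: acceleration will reach slackness $\varepsilon$ in $\tilde O(1/\sqrt\varepsilon)$ iterations.

\section{Algorithms}

\subsection{Damped reflections}

Let $\Pi_\Ac,\Pi_\Bc$ be the orthogonal projections. Let $R_\Ac=2\Pi_\Ac-\mathrm{Id}$ and $R_\Bc=2\Pi_\Bc-\mathrm{Id}$ be the reflections. The Douglas--Rachford method of \cite{JBS} averages $R_\Ac R_\Bc z$ with $z$. We average it with a fixed anchor instead, as in Halpern's iteration \cite{Hal}, and keep the anchor's weight constant. Given any $\bar y\in\Bc$ and $\theta\in(0,1)$, set
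\begin{equation}\label{eq:iter}
z^0=\bar y-\bar y^\perp/\theta,\qquad
z^{k+1}=\frac{1-\theta}{1+\theta}\,R_\Ac R_\Bc z^k+\frac{2\theta}{1+\theta}\,\bar y^\parallel .
\end{equation}
By \eqref{eq:perp}, one iteration takes time $O(T)$.

\begin{theorem}\label{thm:reflect}
Let $\delta\in(0,1]$ and $\theta=\delta/(12\sqrt L)$. After
\[
k=\Big\lceil\frac1{2\theta}\Big(\frac L2+\log\frac6{\theta\delta}\Big)\Big\rceil
=O\Big(\frac{\sqrt L\,\big(L+\log(1/\delta)\big)}{\delta}\Big)
\]
iterations of \eqref{eq:iter}, the vector $x=x(\Pi_\Bc z^k)$ satisfies $\|x-x^*\|_\infty\le\delta$.
\end{theorem}

The bound depends neither on $r$ nor on the size of the unary terms. It holds with the same $L$ for every minor of $F$. The proof, in Appendix~\ref{app:main}, shows that the fixed point of \eqref{eq:iter} satisfies the hypothesis of Lemma~\ref{lem:infty} with $\varepsilon=2\theta^2$.

\subsection{Elimination}

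We run \eqref{eq:iter} at increasing accuracy on a shrinking ground set. The set $I$ holds the elements known to be in the solution, and $U$ holds the undecided ones.

\begin{quote}
\textbf{Algorithm 1.} Input: the summands, the weights and a threshold $\mu$.\\
Start from $I=\emptyset$ and $U=V$, and let $m=\lceil7\log_2n\rceil$. For $i=0,1,\dots,m$, while $U\neq\emptyset$:
\begin{enumerate}
\item Compute $x\in\R^U$ within $\delta_i=2^{-i}$, in every coordinate, of the proximal solution of the minor on $(I,U)$. For $i=0$, take $x(y)$ for any $y\in\Bc$. For $i\ge1$, use Theorem~\ref{thm:reflect}.
\item Move each $u$ with $x_u>\mu+\delta_i$ from $U$ to $I$. Delete from $U$ each $u$ with $x_u<\mu-\delta_i$.
\end{enumerate}
If $U=\emptyset$, return $I$. Otherwise solve the problem on the remaining minor by Orlin's algorithm \cite{Orlin}, and return the union of its solution with $I$.
\end{quote}

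The last step is a safeguard. We will see that it runs only for a set of thresholds of measure at most $4n^{-6}$.

The set $U$ need not be a difference of level sets of $x^*$. The proximal solution of the minor may therefore differ from the restriction of $x^*$. The next lemma shows that it can only move away from the threshold.

\begin{lemma}\label{lem:elim}
Suppose that every solution $S$ of \eqref{eq:P} satisfies $I\subseteq S\subseteq I\cup U$. Let $\tilde x$ be the proximal solution of the minor on $(I,U)$. Then $|\tilde x_u-\mu|\ge|x^*_u-\mu|$ for all $u\in U$.
\end{lemma}

\section{Running time}\label{sec:time}

We can now state the main result, which is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
For every $\mu\in\R$, Algorithm 1 returns an exact solution of \eqref{eq:P} in time $O\big((1+K(\mu))\,T\big)$. Here $K(\mu)\ge0$ depends on $F$ and $\mu$ only through the numbers $|x_u^*-\mu|$, and
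\[
\int_{-\infty}^{\infty}K(\mu)\,d\mu=O\big(L^{3/2}\log n\big).
\]
In particular, if $\mu$ is random with density at most $1/\sigma$, where $\sigma\le1$, the expected running time is $O(\sigma^{-1}TL^{3/2}\log n)$. All constants are absolute.
\end{theorem}

For fixed $\sigma$ and polynomially bounded weight ratios, this is nearly linear time for every sum of the examples in Section~\ref{sec:dec}. The algorithm is deterministic and does not need to know $\sigma$. The remaining results are proved in Appendices~\ref{app:more} and~\ref{app:general}.

\paragraph{Independent noise.}
In smoothed analysis \cite{ST}, the threshold is fixed and each unary term is perturbed independently. The mean of the noise then acts as a random threshold.

\begin{corollary}\label{cor:noise}
Let $g_u$, $u\in V$, be independent standard Gaussians, and let $\sigma\in(0,1]$. Algorithm 1 minimizes $F(S)-\sigma\sum_{u\in S}w_ug_u$ exactly in expected time $O(\sigma^{-1}\sqrt n\,TL^{3/2}\log n)$.
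\end{corollary}

\paragraph{A worst-case version.}
No randomness is needed if the algorithm may choose the threshold within a tolerance.

\begin{proposition}\label{prop:det}
Given an interval of length $\sigma\le1$, one can deterministically find a value $\mu$ in it, together with the exact solution of \eqref{eq:P} for that value, in time $O\big(\sigma^{-1}T\,(L+\log(T/\sigma))^{7/2}\big)$.
\end{proposition}

\paragraph{Most of the path at once.}
For the next two results, take the unweighted setting of \cite{JBS}: $V_j=V$ and $\omega_{ju}=1/r$, so that $w=\mathbf 1$. For constant $r$, the cost of $\tilde O(\sqrt n)$ sweeps yields the exact solutions for most thresholds simultaneously.

\begin{proposition}\label{prop:path}
For any integer $1\le k\le n$, in time $O\big(k(\log^{3/2}n+\sqrt r\log n)\,T\big)$ one can compute a description of exact solutions of \eqref{eq:intro} for all $\mu$ outside a set of measure at most $9n/k^2$.
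\end{proposition}

\paragraph{Comparison with methods without elimination.}
Consider cut functions with unary terms on disjoint paths, decomposed into odd and even edges. Call a method \emph{$k$-local} if its output $x_u$ is a fixed function of the data within distance $k$ of $u$. With fixed step sizes and a zero start, $k$ iterations of block coordinate descent, Douglas--Rachford or accelerated projected gradient are $O(k)$-local.

\begin{proposition}\label{prop:lower}
For $k\ge1$ and $n\ge2k+4$, there are an instance with $r=2$ and an interval of length $\Omega(n/k^2)$ with the following property. For all but finitely many $\mu$ in the interval, no level set of the output of a $k$-local method solves \eqref{eq:intro}.
\end{proposition}

These methods can thus need $\Omega(\sqrt n)$ full sweeps throughout a unit interval. Algorithm 1 has polylogarithmic average cost on the same interval.

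\paragraph{Functions without a decomposition.}
Lemma~\ref{lem:compare} also gives a coordinate-wise rate for the Frank--Wolfe method. Elimination then applies to an arbitrary submodular function given by its values. The following bound compares with $\tilde O(n^2)$ evaluations for a prescribed threshold \cite{LSW}.

\begin{theorem}\label{thm:general}
Let $F$ be submodular with all widths at most $1$, and let $\sigma\in(0,1]$. For every $\mu$ outside a set of measure at most $\sigma$, a deterministic algorithm minimizes $F(S)+\mu|S|$ exactly with $O\big((n/\sigma)^{4/3}\log(n/\sigma)\big)$ evaluations of $F$.
\end{theorem}

\section{Conclusion}

Along most of its regularization path, a sum of simple submodular functions can be minimized exactly for little more than the cost of one projection per summand. The reason is that reflections can control each coordinate of the proximal solution separately, while the discrete problem needs high accuracy only for the coordinates near the threshold. It remains open whether undamped Douglas--Rachford has the coordinate-wise rate of Theorem~\ref{thm:reflect}, and whether the exponent in Theorem~\ref{thm:general} can be lowered to $1$. Our results are theoretical, and we have not evaluated the algorithms experimentally.

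\appendix

\section{Derivation of the coordinate-wise bound}\label{app:bounds}

\subsection{Proof of Lemma~\ref{lem:compare}}

Let $g$ be the Lov\'asz extension of $G$. Fix $t\in\R$, and put $q=p'+t\mathbf 1$ and $a=(p-q)_+$. Then $p-a=p\wedge q$ and $p'+a=(p\vee q)-t\mathbf 1$. By \eqref{eq:lattice},
\[
g(p-a)+g(p'+a)\le g(p)+g(p').
\]
On the other hand, $g(p-a)\ge y^\top(p-a)=g(p)-y^\top a$. Similarly, $g(p'+a)\ge g(p')+y'^\top a$. Hence
\[
\sum\nolimits_u(y_u-y'_u)\,(p_u-p'_u-t)_+\ \ge\ 0\qquad\text{for all } t\in\R.
\]
Multiply by $\lambda^2e^{\lambda t}$ and integrate over $t$, using $\int_\R\lambda^2e^{\lambda t}(d-t)_+\,dt=e^{\lambda d}$. \qed

\subsection{Proof of Lemma~\ref{lem:infty}}

Put $d=x-x^*$, $\lambda=\sqrt{L/\varepsilon}$ and $\beta=2\lambda\varepsilon=2\sqrt{\varepsilon L}$. Since $\lambda\varepsilon\le1$, we have $e^{\lambda\varepsilon}-1\le\beta$, and so
\[
\big|e^{\lambda(p_{ju}-x^*_u)}-e^{\lambda d_u}\big|\le\beta e^{\lambda d_u}.
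\]
Apply Lemma~\ref{lem:compare} to $F_j$ with the pairs $(y_j,p_j)$ and $(y^*_j,x^*)$, and sum over $j$. Use $\sum_j(y_{ju}-y^*_{ju})=-w_ud_u$ and, from \eqref{eq:width}, $\sum_j|y_{ju}-y^*_{ju}|\le w_u$. This gives
\begin{equation}\label{eq:key}
0\ \le\ \sum_{j,u}(y_{ju}-y^*_{ju})\,e^{\lambda(p_{ju}-x_u^*)}\ \le\ \sum_u w_u(\beta-d_u)\,e^{\lambda d_u}.
\end{equation}
The function $t\mapsto(\beta-t)e^{\lambda t}$ has maximum $e^{\lambda\beta-1}/\lambda$, and it is at most $-\beta e^{2\lambda\beta}$ for $t\ge2\beta$. If $d_v\ge2\beta$ for some $v$, then \eqref{eq:key} yields $w_v\beta e^{2\lambda\beta}\le w(V)e^{\lambda\beta-1}/\lambda$. As $\lambda\beta=2L$, this says
\[
2L\,e^{2L+1}\le w(V)/w_v\le e^L,
\]
which is false for $L\ge1$. Thus $d_u<2\beta=4\sqrt{\varepsilon L}$ for all $u$. Exchanging the two pairs in Lemma~\ref{lem:compare} shows that the right side of \eqref{eq:key} is also nonnegative with $-d$ in place of $d$. The same argument then bounds $-d_u$. \qed

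\section{Analysis of the algorithms}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:reflect}}

Reflections in convex sets are nonexpansive. The map in \eqref{eq:iter} is therefore a contraction with factor $(1-\theta)/(1+\theta)\le e^{-2\theta}$. Let $z$ be its fixed point, and put $b=\Pi_\Bc z$ and $\nu=z-b$. Then $R_\Bc z=b-\nu$, so
\[
(1+\theta)(b+\nu)=(1-\theta)R_\Ac(b-\nu)+2\theta\,\bar y^\parallel .
\]
The map $R_\Ac$ is the identity on $\Ac$ and minus the identity on $\Ac^\perp$. Separating the two components gives
\begin{equation}\label{eq:fixed}
\nu^\parallel=\theta\,(\bar y-b)^\parallel,\qquad \nu^\perp=-b^\perp/\theta .
\end{equation}
Since $b=\Pi_\Bc z$, each $b_j$ maximizes $p_j^\top y_j$ over $y_j\in B(F_j)$, where $p_{ju}=\theta\nu_{ju}/\omega_{ju}$. By \eqref{eq:fixed} and \eqref{eq:perp},
\[
p_{ju}=x(b)_u+\theta^2\Big(\frac{\bar y_{ju}-b_{ju}}{\omega_{ju}}+x(\bar y)_u-x(b)_u\Big).
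\]
By \eqref{eq:width}, the term in parentheses has absolute value at most $2$. Lemma~\ref{lem:infty} applies with $\varepsilon=2\theta^2\le1/L$, and gives
\[
\|x(b)-x^*\|_\infty\le4\sqrt{2L}\,\theta\le\delta/2 .
\]

It remains to bound the distance to the fixed point. Let $e=\bar y-b$. By \eqref{eq:fixed}, $z^0-z=e-e^\perp/\theta-\theta e^\parallel$. Hence $\|z^0-z\|\le3\sqrt{w(V)}/\theta$ by \eqref{eq:width}. Using \eqref{eq:perp} and the nonexpansiveness of $\Pi_\Bc$, we get for every $u$
\[
|x(\Pi_\Bc z^k)_u-x(b)_u|\le\frac{\|z^k-z\|}{\sqrt{w_u}}\le\frac{3}{\theta}\exp\Big(\frac L2-2\theta k\Big).
\]
For the stated $k$ this is at most $\delta/2$.

This proof and that of Lemma~\ref{lem:infty} use only $L\ge1$, $w(V)/w_u\le\exp(L)$ and the width bounds. All three are inherited by minors. \qed

\subsection{Proof of Lemma~\ref{lem:elim}}

Fix $u\in U$, put $t=x^*_u$, and let $G(S)=F(S)+t\,w(S)$. Call a set \emph{feasible} if it lies between $I$ and $I\cup U$. By hypothesis $\{x^*>\mu\}$ is feasible. There is nothing to prove if $t=\mu$.

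Suppose $t>\mu$. The set $A=\{x^*\ge t\}$ minimizes $G$, and $A\subseteq\{x^*>\mu\}\subseteq I\cup U$. The set $B=I\cup\{\tilde x\ge t\}$ is the largest minimizer of $G$ among feasible sets. The union $A\cup B$ is feasible, and
\[
G(A\cup B)\le G(B)+G(A)-G(A\cap B)\le G(B).
\]
Hence $A\subseteq B$. Since $u\in A\setminus I$, we get $\tilde x_u\ge t$.

Suppose $t<\mu$. The set $A=\{x^*>t\}$ minimizes $G$ and contains $I$. The set $B=I\cup\{\tilde x>t\}$ is the smallest minimizer of $G$ among feasible sets. The intersection $A\cap B$ is feasible, and
\[
G(A\cap B)\le G(B)+G(A)-G(A\cup B)\le G(B).
\]
Hence $B\subseteq A$. Since $u\notin A$, we get $\tilde x_u\le t$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Correctness.} We show by induction that every solution of \eqref{eq:P} lies between $I$ and $I\cup U$. This holds at the start. Suppose it holds before stage $i$. Then the solutions of \eqref{eq:P} are the unions of $I$ with the solutions for the minor. Let $\tilde x$ be the proximal solution of the minor. We have $\|x-\tilde x\|_\infty\le\delta_i$, by \eqref{eq:width} if $i=0$ and by Theorem~\ref{thm:reflect} otherwise. An element moved to $I$ has $\tilde x_u>\mu$, so it lies in every solution. A deleted element has $\tilde x_u<\mu$, so it lies in none. The invariant is preserved, and the output is exact.

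\emph{Cost.} Write $\Delta_u=|x_u^*-\mu|$, and let $U_i$ be the undecided set after stage $i$. An element of $U_i$ has $|\tilde x_u-\mu|\le2\delta_i$. By Lemma~\ref{lem:elim},
\begin{equation}\label{eq:survive}
U_i\subseteq\{u:\Delta_u\le2^{1-i}\}.
\end{equation}
Stage $0$ takes time $O(T)$. For $1\le i\le m$ we have $\log(1/\delta_i)=O(\log n)=O(L)$, so stage $i$ takes time $O(L^{3/2}2^i\,c(U_{i-1}))$. Orlin's algorithm uses $O(n^5)$ evaluations and $O(n^6)$ other operations, hence time $O(n^6T)$. It runs only if $U_m\ne\emptyset$. The total time is therefore $O((1+K(\mu))T)$, with
\[
K(\mu)=\frac{L^{3/2}}{T}\sum_{i=1}^m\sum_u2^ic_u\,\mathbf 1[\Delta_u\le2^{2-i}]\ +\ n^6\sum_u\mathbf 1[\Delta_u\le2^{1-m}] .
\]
The vector $x^*$ does not depend on $\mu$, so $\int\mathbf 1[\Delta_u\le a]\,d\mu=2a$. Consequently
\[
\int K(\mu)\,d\mu=8mL^{3/2}+4n^72^{-m}\le8mL^{3/2}+4 .
\]
If $\mu$ has density at most $1/\sigma$, then $\mathbb E K(\mu)\le\sigma^{-1}\int K$. \qed

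\section{Consequences for the regularization path}\label{app:more}

\subsection{Proof of Corollary~\ref{cor:noise}}

Absorb the noise into the summands. This changes neither the widths nor the cost of projections. Run Algorithm 1 with threshold $0$.

Write $g=\bar g\mathbf 1+g'$, where the mean $\bar g\sim N(0,1/n)$ is independent of $g'$. Let $x'$ be the proximal solution for the noise $g'$ alone. By \eqref{eq:lattice}, the proximal solution for the noise $g$ is $x'+\sigma\bar g\mathbf 1$. Thus $\Delta_u=|x'_u-\mu|$ with $\mu=-\sigma\bar g$. Conditionally on $g'$, this $\mu$ has density at most $\sqrt n/\sigma$. Theorem~\ref{thm:main} gives the claim. \qed

\subsection{Proof of Proposition~\ref{prop:det}}

Let $M=\lceil\log_2T\rceil+1\ge2$. We maintain an open interval $(\alpha,\beta)$ and sets $I,U$ such that, for every $\mu\in(\alpha,\beta)$, all solutions lie between $I$ and $I\cup U$. Start from the interior of the given interval, with $I=\emptyset$ and $U=V$.

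In one round, let $t=(\alpha+\beta)/2$ and $\delta=(\beta-\alpha)/(2M)$. By Theorem~\ref{thm:reflect}, compute $x$ within $\delta$ of the proximal solution $\tilde x$ of the minor. Let $U^+=\{u\in U:x_u\ge t\}$.
\begin{itemize}
\item If $c(U^+)\ge c(U)/2$, move $U^+$ to $I$ and keep the interval $(\alpha,t-\delta)$. This is valid because $\tilde x_u\ge t-\delta$ on $U^+$.
\item Otherwise delete $U\setminus U^+$ and keep $(t+\delta,\beta)$. This is valid because $\tilde x_u<t+\delta$ on $U\setminus U^+$.
\end{itemize}
After $i\le M$ rounds, $c(U)\le2^{-i}T$ and the interval has length $\sigma2^{-i}(1-1/M)^i\ge\sigma2^{-i}/4$. Since all $c_u\ge1$, the set $U$ is empty after $M$ rounds. Then $I$ is the solution for every $\mu$ in the remaining interval.

Put $L'=L+\log(T/\sigma)$, so that $M=O(L')$. Round $i+1$ has $1/\delta\le8M2^i/\sigma$. It therefore takes time $O(2^{-i}T\cdot L'^{3/2}\cdot M2^i/\sigma)$. Summing over the $M$ rounds gives the claim. \qed

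\subsection{Proof of Proposition~\ref{prop:path}}

Let $\delta=1/k$, and compute $x$ with $\|x-x^*\|_\infty\le\delta$ in $O(k\log^{3/2}n)$ sweeps. For $l\in\mathbb Z$, put
\[
I_l=\{u: x_u\ge(l+2)\delta\},\qquad U_l=\{u:(l-1)\delta\le x_u<(l+2)\delta\}.
\]
For $\mu$ in the window $[l\delta,(l+1)\delta)$, all solutions lie between $I_l$ and $I_l\cup U_l$. Each element belongs to three sets $U_l$. So at most $3n/k$ windows have $|U_l|>k$. We discard them, which removes measure at most $3n/k^2$. If $U_l=\emptyset$, the solution is $I_l$.

Consider a remaining minor, with $N\le k$ elements and proximal solution $\tilde x$. We minimize $q(y)=\frac12\|\sum_jy_j\|_2^2$ over the product of its base polytopes. Let $D(y)$ be the unweighted Euclidean distance from $y$ to the set of minimizers. We use two published bounds:
\begin{itemize}
\item Every feasible $y$ satisfies $D(y)=O(N)\,\|x(y)-\tilde x\|_2$ \cite[Section 4]{ENV}.
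\item Since $\nabla q$ is $r$-Lipschitz, $t$ accelerated projected gradient steps from $y$ reach a gap of at most $2rD(y)^2/(t+1)^2$ \cite{BT}.
\end{itemize}
Also $q(y)-\min q\ge\frac12\|x(y)-\tilde x\|_2^2$. Restarting every $O(N\sqrt r)$ steps therefore halves the gap each time. The first run reaches a gap of $O(N)$, because $D(y)^2\le N/r$. So $O(k\sqrt r\log n)$ iterations give $\tilde x$ within $1/k^2$ in every coordinate. One iteration on all these minors together takes time $O(T)$.

Thresholding the result is exact unless $\mu$ is within $1/k^2$ of one of the at most $3n$ computed coordinates. This removes a further measure of at most $6n/k^2$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Let $\ell=k+2$ and $M=\lfloor n/(2\ell)\rfloor$. Take $M$ pairs of paths with $\ell$ vertices each, and leave any other vertices isolated. Give every edge weight $1/4$, so that both summands have widths at most $1/2$. Let $F(S)=\mathrm{cut}(S)-h(S)$. On the $i$-th pair set $h_u=i/(2\ell)$. Then add $1/4$ at the last vertex of one path, and subtract $1/4$ at the last vertex of the other.

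On each path, the partial sums of $h$ minus its mean have absolute value less than $1/4$. They form a feasible flow, which certifies that $x^*$ is constant on the path and equal to that mean. The two values are $i/(2\ell)\pm1/(4\ell)$. Hence for $|\mu-i/(2\ell)|<1/(4\ell)$, every solution contains one path of the pair and is disjoint from the other.

The first vertices of the two paths see identical data within distance $k$. A $k$-local method assigns them the same value, so none of its level sets is a solution. Up to finitely many points, the windows for $i=1,\dots,M$ fill an interval of length $M/(2\ell)=\Omega(n/k^2)$. \qed

\section{General submodular functions}\label{app:general}

We prove Theorem~\ref{thm:general}. Here $r=1$, $w=\mathbf 1$ and $y^*=-x^*$.

\paragraph{A coordinate-wise rate for Frank--Wolfe.}
The argument is of multiplicative-weights type, like the analysis of iterative peeling for the maximum density in \cite{CQT}. Let $p^0=0$. Let $y^t$ maximize $(p^t)^\top y$ over $B(F)$, and set $p^{t+1}=p^t-y^t$. We claim that
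\begin{equation}\label{eq:fw}
\|p^t/t-x^*\|_\infty\le2\sqrt{(\log n)/t}\qquad\text{for } t\ge\log n .
\end{equation}
Put $d^t=p^t-tx^*$, so that $d^{t+1}=d^t-(y^t-y^*)$. For $0<\lambda\le1$ and $|a|\le1$ we have $e^{-\lambda a}\le1-\lambda a+\lambda^2$. Therefore
\[
\sum_ue^{\lambda d_u^{t+1}}\le(1+\lambda^2)\sum_ue^{\lambda d^t_u}-\lambda\sum_u(y^t_u-y^*_u)\,e^{\lambda d^t_u}.
\]
The last sum is nonnegative by Lemma~\ref{lem:compare}, applied to the pairs $(y^t,p^t)$ and $(y^*,tx^*)$. Hence $\sum_ue^{\lambda d_u^t}\le ne^{\lambda^2t}$. The same holds for $-d^t$, by exchanging the pairs. Taking $\lambda=\sqrt{(\log n)/t}$ proves \eqref{eq:fw}. The bound holds equally for every minor.

\paragraph{Elimination.}
Run the stages of Algorithm 1 with \eqref{eq:fw} in place of Theorem~\ref{thm:reflect}, and stop after stage $m=\lceil\frac13\log_2(n/\sigma)\rceil$. The correctness invariant and \eqref{eq:survive} still hold. Let $N_i(\mu)=|\{u:\Delta_u\le2^{1-i}\}|$, so that $|U_i|\le N_i$ and $\int N_i\,d\mu=4n2^{-i}$.

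Stage $0$ uses $O(n)$ evaluations, and stage $i\ge1$ uses $O(4^iN_{i-1}\log n)$. The sum of the latter bounds has integral $O(2^mn\log n)$ over $\mu$. Each of the following statements fails on a set of measure at most $\sigma/3$, the first two by Markov's inequality:
\begin{enumerate}
\item the stages use $O(2^mn\log n/\sigma)=O((n/\sigma)^{4/3}\log n)$ evaluations;
\item $N:=|U_m|\le12n2^{-m}/\sigma\le12(n/\sigma)^{2/3}$;
\item $\Delta_u\ge\sigma/(6n)$ for all $u$.
\end{enumerate}
Assume that all three hold. If $N=0$ we are done.

\paragraph{The remaining minor.}
Since $-x^*\in B(F)$, we have $F(S)+\mu|S|\ge\sum_{u\in S}(\mu-x^*_u)$ for every $S$. Equality holds at $S=\{x^*>\mu\}$, because the level sets of $x^*$ are tight for $y^*$. By item 3, every other set is worse by at least $\sigma/(6n)$.

Let $g$ be the Lov\'asz extension of the remaining minor of $F(S)+\mu|S|$. An element that survives stage $0$ has all its marginal values for this function in $[-2,2]$. So $g$ varies by at most $4n$ on $[0,1]^N$.

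Vaidya's cutting plane method \cite{Vaidya} finds $z\in[0,1]^N$ with $g(z)-\min g\le\alpha(\max g-\min g)$ from $O(N\log(N/\alpha))$ subgradients. Each subgradient takes $N$ evaluations. With $\alpha=\sigma/(25n^2)$, the error is less than $\sigma/(6n)$. As $g(z)$ is an average of the values of the level sets of $z$, the best level set is the exact minimizer. This step uses $O(N^2\log(n/\sigma))=O((n/\sigma)^{4/3}\log(n/\sigma))$ evaluations. \qed

\end{document}
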